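# Wrappers, Circuits and Hidden Tails: Limits on the efficient amplification of Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure or approximate differential privacy, subsampling improves a constant privacy parameter at a constant-factor cost in data. For Gaussian differential privacy (GDP), Liu, Sun, Jiang and Kong proposed to improve existing algorithms by pre- and post-processing. We study how far such methods can go.

Fix $0<\nu<\mu$, and consider a wrapper that makes every $\mu$-GDP algorithm with $n$ input records and $m$ possible outputs $\nu$-GDP while keeping a constant success probability. When $n$, $m$ and the record space are large enough, a wrapper that calls the algorithm at most $me^{-\mu\sqrt{2\ln m}}$ times needs $\Omega(ne^{(\mu-\nu)\sqrt{2\ln m}})$ records. A single call attains this bound.

We then remove the black-box restriction, assuming subexponential hardness of the quadratic residuosity and decisional linear problems. For every rational $\mu>0$, we construct a randomly generated task that a polynomial-time $\mu$-GDP algorithm solves. For every fixed $\nu<\mu$, any polynomial-time algorithm, on all but a negligible fraction of instances, either violates $\nu$-GDP or almost never succeeds. With unlimited time, the task needs no data. Under the same assumptions, a variant separates polynomial-time head GDP from polynomial-time GDP with any fixed parameter.

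## 1 Introduction

Privacy budgets are often revised after an algorithm has been built. An organization whose budget is tightened would like to keep the algorithm and pay for the stronger guarantee with more data. Whether it can do so depends on how privacy is measured.

**Definition 1.1** ([8]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ related by the replacement of one record. We write $\epsilon$-DP when $\delta=0$. The privacy profile $\delta_{\mathcal A}(\epsilon)$ is the least valid $\delta$.

Under this definition the exchange is cheap. Running an $(\epsilon,\delta)$-DP algorithm on $n$ records drawn without replacement from $N$ gives
$$\big(\ln(1+\gamma(e^\epsilon-1)),\ \gamma\delta\big)\text{-DP},\qquad \gamma=n/N \tag{1}$$
[2]. For i.i.d. data, the tasks that can be solved in polynomial time are therefore the same for every constant $\epsilon>0$.

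Gaussian differential privacy [7] constrains the whole profile. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. An algorithm is $\mu$-GDP if, for all $\epsilon\ge0$,
$$\delta_{\mathcal A}(\epsilon)\le\delta_\mu(\epsilon):=\Phi\Big(-\frac\epsilon\mu+\frac\mu2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\mu-\frac\mu2\Big).$$
A related notion is $\rho$-zCDP [6], which bounds the Rényi divergence of each order $t>1$ between neighbouring outputs by $t\rho$. Every $\mu$-GDP algorithm is $(\mu^2/2)$-zCDP [7].

Liu, Sun, Jiang and Kong [16] call an algorithm $(\epsilon_h,\mu)$-*head GDP* if the GDP inequality holds for $\epsilon\le\epsilon_h$. They propose two ways to improve an algorithm whose internals may be inaccessible. Subsampling lowers the head of the profile. Their "clip and rectify" procedure removes the tail by adding noise to a bounded numeric output.

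They also observe that subsampling does little to the tail. The corresponding failure for zCDP was a motivation for truncated CDP [4], and a subsampled Gaussian mechanism has the same GDP parameter as the original [18]. These facts concern one procedure. They leave room for a method that calls the algorithm many times, reads its code, or replaces it altogether.

We give lower bounds for all three possibilities. Among black-box methods, one call with subsampling and output noise uses the optimal number of records, up to a constant factor, unless the number of calls is nearly the size of the output space. Under cryptographic assumptions, reading the code or replacing the algorithm does not help in general either: the power of polynomial-time $\mu$-GDP algorithms increases strictly with $\mu$. Privacy is information-theoretic throughout. The assumptions limit only the algorithm that tries to solve the task.

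Several ingredients come from earlier work. Signatures were used to prove the hardness of private data release in [9]. The construction closest to ours is that of Bun, Chen and Vadhan [3], who combine signatures with witness-indistinguishable proofs to separate efficient computational DP from efficient statistical DP. Bun et al. [5] use rerandomizable encryption to separate efficient DP from efficient replicability. Linder et al. [15] prove query lower bounds for privacy wrappers around untrusted functions, whereas our wrappers are promised a private algorithm. Mixing with the uniform distribution is a known way to remove a small $\delta$ (see [14]). We know of no earlier computational separation between two values of the GDP or zCDP parameter.

### 1.1 Outline

Section 2 shows that the GDP parameter can be controlled by one rare event whose probability depends on one record. We call such an event a spike.

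Section 3 hides a spike in a black box. It gives the unconditional lower bound and the matching wrapper.

Section 4 hides a spike inside an encrypted polynomial. Every efficient algorithm that solves the resulting task must evaluate that polynomial on one of its records, and so inherits the spike.

Section 5 applies the construction to rectification and to amplifiers that can read source code. The proofs are collected in the appendix.

## 2 Privacy profiles with a hidden spike

For an integer $m\ge2$, we write
$$u=\sqrt{2\ln m}.$$
Constants may depend on $\mu$ and $\nu$, and so may the meaning of "large $m$". Output spaces are finite. We identify $\mathcal A(D)$ with its probability mass function and read inequalities between distributions pointwise.

Roughly speaking, $\mu$-GDP allows one record to raise the probability of an event from $1/m$ to $e^{\mu u}/m$. The first lemma shows that a very private algorithm can absorb a spike of this height. Put
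$$\epsilon_0=\delta_\mu(1)/2,\qquad c_0=e^{-(\mu+1)^2}/100.$$

**Lemma 2.1.** Let $\mathcal A_0$ be $\epsilon_0$-DP and let $0\le\tau\le\epsilon_0$. Suppose that, for every dataset $D$,
$$(1-\tau)\mathcal A_0(D)\le\mathcal A(D)\le(1+20\tau m)\mathcal A_0(D). \tag{2}$$

(a) The algorithm $\mathcal A$ is $(\epsilon_0,\tau)$-DP. It is $(\epsilon_h,\mu)$-head GDP whenever $\tau\le\delta_\mu(\epsilon_h)$.

(b) If $m$ is large and $\tau\le c_0e^{\mu u}/m$, then $\mathcal A$ is both $\mu$-GDP and $(\mu u)$-DP.

The next lemma says that a smaller parameter permits only a lower spike. We need it in averaged form because our spikes will be placed at random.

**Lemma 2.2.** Let $u>\nu>0$ and $C\ge1$. Draw a $(\nu^2/2)$-zCDP algorithm $\mathcal B$, neighbouring datasets $S,S'$ and an event $E$ from any joint distribution, and run $\mathcal B$ with fresh coins. Then
$$\Pr[\mathcal B(S')\in E]\le C/m\quad\Longrightarrow\quad\Pr[\mathcal B(S)\in E]\le Ce^{\nu u}/m.$$

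Passing from $\mu$ to $\nu$ thus requires lowering a spike by a factor of about $e^{(\mu-\nu)u}$. If the tail of the profile has already been removed, subsampling by that factor is enough.

**Lemma 2.3.** For $0<\nu<\mu$ there is $c_1>0$ with the following property. Let $\mathcal A$ take $n$ records and be both $\mu$-GDP and $\epsilon_1$-DP. Running $\mathcal A$ on $n$ records drawn without replacement from $N$ is $\nu$-GDP whenever
$$n/N\le c_1e^{-(1-\nu/\mu)\epsilon_1}.$$

The next two sections show that a method unable to locate the spike must pay this cost.

## 3 The cost of black-box amplification

A *task* consists of a distribution $P$ on records and a set $V$ of acceptable outputs. The success probability of an algorithm is the probability that its output lies in $V$ when its records are i.i.d. from $P$.

**Definition 3.1.** Fix a finite record space $\mathcal X$. A *box* is a randomized algorithm $\mathcal A:\mathcal X^n\to[m]$. An *$(N,k)$-wrapper* $\mathcal W$ receives $N$ records, calls the box at most $k$ times, and outputs an element of $[m]$. The calls may use arbitrary, adaptively chosen datasets in $\mathcal X^n$, and each is answered with fresh randomness.

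The wrapper *converts a class of boxes to $\nu$-GDP* if, for every box $\mathcal A$ in the class:

- $\mathcal W^{\mathcal A}$ is $\nu$-GDP; and
- $\mathcal W^{\mathcal A}$ succeeds with probability at least $1/2$ on every task on which $\mathcal A$ succeeds with probability at least $0.9$.

The wrapper has unlimited computation. The model includes arbitrary pre- and post-processing, calls on synthetic records, and selection among repeated runs.

**Theorem 3.1.** Fix $\mu,\nu>0$. There are $c>0$, $n_0$ and $m_0$ such that the following holds for $n\ge n_0$, $m\ge m_0$, $1\le k\le m$ and $|\mathcal X|\ge(nm)^4$.

(a) An $(N,k)$-wrapper that converts all $\mu$-GDP boxes to $\nu$-GDP has
$$N\ge c\,n\,e^{-\nu u}\min\{e^{\mu u},\ m/k\}.$$

(b) For any $\epsilon_h\ge0$, an $(N,k)$-wrapper that converts all $(\epsilon_h,\mu)$-head GDP boxes to $\nu$-GDP has
$$N\ge c\,n\,m\,e^{-\nu u}\min\{\delta_\mu(\epsilon_h),\ 1/k\}.$$

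Both bounds remain valid if the wrapper is required only to be $(\nu^2/2)$-zCDP.

The hard box gives useful answers only when most of its inputs are distinct genuine records. A successful wrapper must often repeat one of those answers. We then plant a spike that is triggered by one random record. That record belongs to the selected call with probability $\Omega(n/N)$, so at least this fraction of the spike survives.

Part (a) is sharp in the number of records and nearly sharp in the range of calls.

**Theorem 3.2.** Fix $0<\nu<\mu$. For large $m$ and all $n$ and $\mathcal X$, the $\mu$-GDP boxes can be converted to $\nu$-GDP

(a) with one call and $O(ne^{(\mu-\nu)u})$ records;

(b) with $O(mu)$ calls and $O(n^2u)$ records.

The first wrapper follows the two steps proposed in [16], with uniform noise in place of Laplace noise. It subsamples, calls the box, and replaces the answer by a uniform element with probability $0.1$. The second uses the correlated-sampling method of [5, 10]. We include it only to show that the restriction on calls is necessary.

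Under the hypotheses of Theorem 3.1, the optimal number of records for $\nu<\mu$ is therefore
$$\Theta\big(ne^{(\mu-\nu)\sqrt{2\ln m}}\big)\qquad\text{for every }1\le k\le me^{-\mu\sqrt{2\ln m}}.$$
For outputs of $\ell$ bits, any fixed improvement of $\mu$ requires either $2^{(1-o(1))\ell}$ calls or $2^{\Omega(\sqrt\ell)}$ times as many records.

## 4 The computational hardness of amplification

### 4.1 Assumptions and main theorem

**Assumption 4.1.** The quadratic residuosity problem and the decisional linear problem in bilinear groups are subexponentially hard. That is, for some $\zeta>0$ and every large security parameter $\kappa$, circuits of size $2^{\kappa^\zeta}$ have advantage at most $2^{-\kappa^\zeta}$.

A *task generator* runs in time polynomial in $\lambda$ and produces an instance with a public and a secret part. The instance specifies a task $(P,V)$, and membership in $V$ is decidable in polynomial time from the public part. An algorithm receives the public part and a dataset. Its privacy *on an instance* is ordinary worst-case privacy in the dataset, with the public part held fixed.

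In this section and the next, $m=2^\lambda$, so $u=\sqrt{2\lambda\ln2}$.

**Theorem 4.1.** Suppose Assumption 4.1 holds, and let $\mu>0$ be rational. There are a task generator and a polynomial-time algorithm $\mathcal A$ on $n=\mathrm{poly}(\lambda)$ records such that, for each $\nu\in(0,\mu)$ and all large $\lambda$:

(a) On every instance, $\mathcal A$ is $\mu$-GDP and succeeds with probability at least $0.9$.

(b) Let $\mathcal B$ be a randomized circuit of size at most $2^\lambda$ on $N\ge1$ records, chosen before the instance. With probability at least $1-2^{1-\lambda}$ over the instance, either $\mathcal B$ is not $(\nu^2/2)$-zCDP, and hence not $\nu$-GDP, or its success probability is
$$O\big(Ne^{-(\mu-\nu)u}\big).$$

(c) Running $\mathcal A$ on a subsample of $O(ne^{(\mu-\nu)u})$ records is $\nu$-GDP on every instance.

For circuits of size up to $2^\lambda$, parts (b) and (c) determine the number of records needed under $\nu$-GDP up to a polynomial factor. It is $e^{(\mu-\nu)u}$, which is superpolynomial in $\lambda$. The obstacle is purely computational, since exhaustive search finds an element of $V$ without reading any record.

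### 4.2 Constructing the task

We take $\kappa$ to be a sufficiently large polynomial in $\lambda$. Assumption 4.1 then provides the following polynomial-time tools. Here "secure" means that circuits of size $m^8$ have advantage at most $m^{-8}$.

**Signatures** [19]. There is a stateless, perfectly correct signature scheme that is secure against existential forgery under chosen-message attack.

**Homomorphic encryption** [11]. Bitwise Goldwasser–Micali encryptions of any two strings of the same polynomial length are securely indistinguishable. Multiplying ciphertexts adds their plaintexts modulo 2, and multiplying by the square of a unit preserves the plaintext. Given an encryption of $\theta$ and an $\mathbb F_2$-linear map $L$, one can therefore compute a ciphertext $\mathrm{Eval}(L;\rho)$. It encrypts $L\theta$ for *every* vector $\rho$ of units. For uniform $\rho$, it is distributed exactly as a fresh encryption.

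**Dual-mode proofs** [12]. There is a non-interactive proof system for circuit satisfiability with two securely indistinguishable kinds of reference string.

- With a *hiding* string, honest proofs are always accepted. Their distribution depends on the statement but not on the witness.
- With a *binding* string, a trapdoor extracts a valid witness from every accepted proof.

The task has one further parameter, a power of two $K$ with $1\le K\le m/2$. Let $\mathbb F$ be the field with $m$ elements. Let $\Omega\subseteq\mathbb F$ consist of the $m/K$ elements whose first $\log_2K$ bits vanish.

The generator chooses independent uniform affine maps $a,b:\mathbb F^{13}\to\mathbb F$ and forms the quadratic polynomial
$$Z(x,r,w)=\big(r-a(x)\big)\big(w-b(x)\big). \tag{3}$$
Let $\theta$ list its coefficients, one for each monomial of degree at most two. The public part consists of a signature verification key, an encryption key, a hiding reference string and an encryption of $\theta$. For known $(x,r,w)$, the value $Z(x,r,w)$ is a known $\mathbb F_2$-linear function $L_{x,r,w}$ of $\theta$.

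A record is a pair $(x,\sigma)$ with identifier $x\in\mathbb F^{13}$. It is *valid* if $\sigma$ is a valid signature on $x$. The distribution $P$ chooses $x$ uniformly and signs it.

The set $V$ consists of the *tokens* $(\xi,\pi)$ in which $\pi$ is an accepted proof of the following statement:

> There are a valid record $(x,\sigma)$, elements $r\in\mathbb F$ and $w\in\Omega$, and a vector $\rho$ of units such that $\xi=\mathrm{Eval}(L_{x,r,w};\rho)$.

Tokens are encoded as strings of a fixed length $\ell=\mathrm{poly}(\lambda)$.

Equation (3) is a variant of the blinded equality test used for conditional disclosure in [1]. Its two hidden maps have different roles. The map $a$ prevents an algorithm from producing the plaintext zero on purpose, which would let it cover the spike with noise. The map $b$ prevents it from avoiding the records that trigger the spike.

### 4.3 Solving the task privately

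An *honest token* is made from a valid record by choosing $r$, $w$ and $\rho$ uniformly and running the prover. Call the record *marked* if $b(x)\in\Omega$.

The plaintext of an honest token is uniform unless $w=b(x)$, in which case it is zero. Thus an unmarked record gives zero with probability $1/m$, and a marked record adds a spike of height about $K/m$.

The algorithm must also be private on datasets with few valid records. Put $\eta=1/\lceil20/\epsilon_0\rceil$, and let $n=O(\ell)$ be the least integer with $(1+\eta)^{1-n}\le\eta2^{-\ell}$. Define
$$g(0)=0,\qquad g(s)=0.95\,(1+\eta)^{s-n}\quad(1\le s\le n).$$

**Algorithm $\mathcal A$.**

1. Count the number $s$ of valid records.
2. With probability $g(s)$, output an honest token made from a uniformly chosen valid record.
3. Otherwise, output a uniform string of length $\ell$.

**Lemma 4.1.** On every instance, $\mathcal A$ succeeds with probability at least $0.9$. It satisfies (2) with $\tau=K/m$ for some $\epsilon_0$-DP algorithm $\mathcal A_0$.

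The main technical result is that every successful circuit of moderate size has the same spike, diluted by a factor of at most $O(N)$.

**Theorem 4.2.** Suppose Assumption 4.1 holds, fix $\nu>0$, and let $\lambda$ be large. Let $\mathcal B$ be a randomized circuit of size at most $m$ on $N\ge1$ records, chosen before the instance. With probability at least $1-2/m$ over the instance, either $\mathcal B$ is not $(\nu^2/2)$-zCDP or its success probability is at most
$$6Ne^{\nu u}/K.$$

Theorem 4.1 follows by taking $K$ of order $e^{\mu u}$.

## 5 Applications

### 5.1 Rectifying head GDP and approximate DP

Clip and rectify turns head GDP into GDP at the price of additive numerical error. A taller spike shows that no efficient procedure can do this while preserving success on general tasks, even if it may worsen the parameter by any constant factor.

**Corollary 5.1.** Suppose Assumption 4.1 holds and fix $\mu>0$. There is a task generator with the following properties for large $\lambda$.

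(a) On every instance, one polynomial-time algorithm succeeds with probability at least $0.9$. It is both $(\mu\sqrt\lambda/2,\ \mu)$-head GDP and $(\epsilon_0,2^{-\lambda/2})$-DP.

(b) Fix any $\nu>0$, and let $\mathcal B$ be a circuit as in Theorem 4.2. On all but a $2^{1-\lambda}$ fraction of instances, either $\mathcal B$ is not $\nu$-GDP or its success probability is at most $N2^{-\lambda/3}$.

Every $\epsilon$-DP algorithm is $\sqrt{\pi/2}\,\epsilon$-GDP [16]. The corollary therefore also separates polynomial-time approximate DP with negligible $\delta$ from polynomial-time pure DP with any constant $\epsilon$. Again, the task needs no data when time is unlimited.

### 5.2 Amplifiers that read the source code

Suppose that a wrapper is given a circuit for the box, and that its running time and number of records are polynomial in the size of that circuit. Under Assumption 4.1, it cannot convert all $\mu$-GDP circuits to $\nu$-GDP for any fixed $0<\nu<\mu$.

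To see this, choose a rational $\mu'\in(\nu,\mu]$. Give the wrapper the algorithm of Theorem 4.1 for $\mu'$, with the public part built in and the circuit padded to a fixed size. The result would be a polynomial-size algorithm that is $\nu$-GDP and succeeds with probability at least $1/2$ on every instance. This contradicts Theorem 4.1(b).

## 6 Conclusion and Future Work

We determined the number of records needed for black-box amplification of GDP when the number of calls is somewhat below the size of the output space. We also showed, under Assumption 4.1, that any fixed reduction of $\mu$ can make an easy task intractable.

The tasks are artificial, and the events that witness the privacy violations have exponentially small probability. Our results therefore concern exact guarantees. They are consistent with the view in [16] that a long head condition is adequate in practice, and they show that insisting on the full tail can be expensive.

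Two questions remain. One is whether a natural estimation problem has a similar computational threshold in $\mu$. The other is whether one-way functions alone suffice for the separation.

## A Appendix: Proofs

We use one lower bound on the Gaussian profile. If $G\sim N(\mu^2/2,\mu^2)$, then $\delta_\mu(\epsilon)=\mathbb E(1-e^{\epsilon-G})_+$. Restrict the expectation to $G>\epsilon+1$, and use $\Phi(-x)\ge\varphi(x+1)$ for $x\ge0$. This gives
$$\delta_\mu(\epsilon)\ge\frac12\,\varphi\Big(\frac{\epsilon+1}{\mu}+1\Big)\qquad(\epsilon\ge0). \tag{4}$$

### A.1 Proof of Lemma 2.1

(a) The measure $\mathcal A(D)-(1-\tau)\mathcal A_0(D)$ is nonnegative and has mass $\tau$. For neighbours $D,D'$,
$$\mathcal A(D)(E)\le(1-\tau)e^{\epsilon_0}\mathcal A_0(D')(E)+\tau\le e^{\epsilon_0}\mathcal A(D')(E)+\tau.$$
This is $(\epsilon_0,\tau)$-DP. It implies
$$\delta_{\mathcal A}(0)\le1-e^{-\epsilon_0}+\tau\le2\epsilon_0=\delta_\mu(1).$$
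Since profiles are nonincreasing, the GDP inequality holds for $\epsilon\le\epsilon_0$. For $\epsilon_0\le\epsilon\le\epsilon_h$, we have $\delta_{\mathcal A}(\epsilon)\le\tau\le\delta_\mu(\epsilon_h)\le\delta_\mu(\epsilon)$.

(b) Put $\epsilon_1=\mu u-(\mu+1)^2$, which is positive for large $m$. By (2) and $\tau\le\epsilon_0\le1/2$, neighbouring likelihood ratios are at most
$$\frac{(1+20\tau m)e^{\epsilon_0}}{1-\tau}\le4(1+20c_0e^{\mu u})\le100c_0e^{\mu u}=e^{\epsilon_1}$$
for large $m$. Hence $\mathcal A$ is $\epsilon_1$-DP. By (4), again for large $m$,
$$\delta_\mu(\epsilon_1)\ge\tfrac12\varphi(u-\mu-1)=\frac{e^{(\mu+1)u-(\mu+1)^2/2}}{2\sqrt{2\pi}\,m}\ge\frac{e^{\mu u}}m\ge\tau.$$
Part (a) gives the GDP inequality up to $\epsilon_1$, and the profile vanishes beyond $\epsilon_1$. ∎

### A.2 Proof of Lemma 2.2

Fix $\mathcal B,S,S'$ and $E$, and let $p$ and $q$ be the probabilities of $E$ under $S$ and $S'$. As in [17], Hölder's inequality gives
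$$p\le\big(e^{t\nu^2/2}q\big)^{1-1/t}\qquad(t>1).$$
The right side is concave in $q$, so the inequality also holds for the averaged probabilities. Taking $t=u/\nu$ and $q\le Ce^{-u^2/2}$ gives
$$p\le Ce^{-(u-\nu)^2/2}\le Ce^{\nu u}/m.\qquad∎$$

### A.3 Proof of Lemma 2.3

Let $\gamma=n/N$ and $\epsilon'=\ln(1+\gamma(e^\epsilon-1))$. The map $\epsilon\mapsto\epsilon'$ is a bijection of $[0,\infty)$. By (1), it suffices to show $\gamma\delta_{\mathcal A}(\epsilon)\le\delta_\nu(\epsilon')$.

This is trivial for $\epsilon\ge\epsilon_1$. If $\epsilon'\le1$, it holds once $c_1\le\delta_\nu(1)$.

In the remaining case, $1\le\gamma e^\epsilon\le c_1e^{\nu\epsilon/\mu}$, so $\epsilon'\le\ln(2c_1)+\nu\epsilon/\mu$. Put $x=\epsilon/\mu-\mu/2$. For small enough $c_1$,
$$0<\frac{\epsilon'+1}\nu+1\le x+\frac\mu2+1+\frac{1+\ln(2c_1)}\nu\le x.$$
By (4), $\delta_\nu(\epsilon')\ge\varphi(x)/2\ge e^{-x^2/2}/6$. Also $\delta_{\mathcal A}(\epsilon)\le\Phi(-x)\le e^{-x^2/2}$. Requiring $c_1\le1/6$ completes the proof. ∎

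### A.4 Proof of Theorem 3.1

**The base box.** Put $M=(nm)^2$. Independently choose a uniform $M$-element set $H\subseteq\mathcal X$ and a uniform $\lfloor m/10\rfloor$-element set $V\subseteq[m]$. Let $P$ be uniform on $H$. Let $U$ and $U_V$ be uniform on $[m]$ and $V$.

Write $s(D)$ for the number of distinct elements of $H$ in $D$, and define
$$h(D)=0.95\,\big(2s(D)/n-1\big)_+,\qquad\mathcal A_0(D)=h(D)U_V+(1-h(D))U.$$
For large $m$, each output has probability between $1/(20m)$ and $11/m$. Replacing a record changes this probability by at most $22/(nm)$. Thus $\mathcal A_0$ is $\epsilon_0$-DP when $n\ge440/\epsilon_0$. By Lemma 2.1 with $\tau=0$, it belongs to both classes in the theorem.

A sample of $n$ records from $P$ has no repetition with probability at least $1-m^{-2}$. So $\mathcal A_0$ succeeds on $(P,V)$ with probability at least $0.9$. On $S=(x_1,\dots,x_N)\sim P^N$, the output of $\mathcal W^{\mathcal A_0}$ therefore lies in $V$ with probability at least $1/2$.

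**The output comes from genuine records.** Implement each call by tossing a coin of bias $h(D)$, drawing from $U_V$ on heads and from $U$ on tails. Condition on $H$, $S$, the wrapper's coins, these tosses and all answers. Then $V$ is uniform among the sets of its size that contain the answers obtained on heads. Any other point lies in $V$ with conditional probability at most $|V|/m\le0.1$. Hence, with probability at least $0.4$, the wrapper outputs an answer to a call with $s(D)>n/2$.

Next compare this run with one in which $s(D)$ counts only records of $S$. The two can be coupled to agree until a call contains an element of $H\setminus S$. In the modified run, the calls are independent of $H$ given $S$. Each queried record outside $S$ then lies in $H$ with probability at most $M/|\mathcal X|\le1/M$. So some call contains an element of $H\setminus S$ with probability at most $nk/M\le1/m\le0.1$.

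Let $i$ be an independent uniform index in $[N]$. Let $F$ be the event that the wrapper's output was returned by a call containing $x_i$. With probability at least $0.3$, the output was returned by a call containing more than $n/2$ distinct records of $S$. Therefore
$$\Pr[F]\ge0.15\,n/N. \tag{5}$$

**Planting the spike.** In case (a), put $\tau=\min\{c_0e^{\mu u}/m,\ 1/(2k)\}$, which is at most $\epsilon_0$ for large $m$. In case (b), put $\tau=\min\{\epsilon_0,\ \delta_\mu(\epsilon_h),\ 1/(2k)\}$.

For $x\in\mathcal X$ and $y\in[m]$, define a box $\mathcal A_{x,y}$. If its input contains $x$, it outputs $y$ with probability $\tau$. In all other cases it runs $\mathcal A_0$. Since $\mathcal A_0(D)\ge1/(20m)$, this box satisfies (2). By Lemma 2.1, it lies in the relevant class.

Choose $y$ uniformly. Let $S'$ be $S$ with $x_i$ replaced by a fresh draw from $P$, and set
$$p=\Pr[\mathcal W^{\mathcal A_{x_i,y}}(S)=y],\qquad q=\Pr[\mathcal W^{\mathcal A_{x_i,y}}(S')=y].$$

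To bound $p$, fix $H,V,S,i$ and the wrapper's coins. Consider a sequence of answers for which $F$ holds and the output is $y$. Compare its probabilities under $\mathcal A_{x_i,y}$ and $\mathcal A_0$. Every call contributes a ratio of at least $1-\tau$. One call contains $x_i$ and returns $y$, and it contributes at least $\tau m/11$. As $k\tau\le1/2$, the product is at least $\tau m/22$. Summing over these sequences, averaging over $y$ and using (5), we obtain
$$p\ge\frac1m\cdot\frac{\tau m}{22}\cdot\frac{0.15\,n}N\ge\frac{\tau n}{150N}.$$

To bound $q$, note that given $H$, the record $x_i$ is uniform on $H$ and independent of the run of $\mathcal W^{\mathcal A_0}$ on $S'$. That run queries $x_i$ with probability at most $nk/M\le1/m$. Unless it does, it agrees with the run that uses $\mathcal A_{x_i,y}$. Its output is independent of $y$, so $q\le2/m$.

Lemma 2.2 now gives $p\le2e^{\nu u}/m$. Hence
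$$N\ge\tau\,m\,n\,e^{-\nu u}/300.$$
Substituting the two values of $\tau$ proves the theorem. ∎

### A.5 Proof of Theorem 3.2

(a) The algorithm $0.9\mathcal A+0.1U$ is a post-processing of $\mathcal A$, so it is $\mu$-GDP. Let $p$ and $q$ be the probabilities of one output on neighbouring datasets. Then $q\ge1/(10m)$. The Hölder bound of A.2, with parameter $\mu$ and $t=u/\mu$, gives
$$p/q\le e^{\mu u/2}(10m)^{\mu/u}\le10e^{\mu u}.$$
Apply Lemma 2.3 with $\epsilon_1=\mu u+\ln10$. A subsample of i.i.d. records is i.i.d., so the success probability is at least $0.81$.

(b) For a block $B$ of $L\ge2n$ records, let $Q_B$ be the output law of $\mathcal A$ on a random ordered subsample of size $n$. Put $\gamma=n/L$ and fix a position in the block. Then $Q_B=(1-\gamma)R_0+\gamma R_1$, where $R_1$ and $R_0$ are the laws given that this position is or is not selected.

Replacing the position by a uniform unused one couples the two subsamples as neighbours. The order-two Rényi bound and joint convexity give $\chi^2(R_1\|R_0)\le e^{\mu^2}$. Hence
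$$\big\|\sqrt{Q_B}-\sqrt{R_0}\big\|_2^2\le\chi^2(Q_B\|R_0)\le\gamma^2e^{\mu^2}.$$
The law $R_0$ does not depend on the record in the fixed position. Replacing that record therefore moves $\sqrt{Q_B}$ by at most $2\gamma e^{\mu^2/2}$. For independent $B,B'\sim P^L$, the Efron–Stein inequality applied to each coordinate gives
$$\mathbb E\big\|\sqrt{Q_B}-\sqrt{Q_{B'}}\big\|_2^2\le4e^{\mu^2}n^2/L.$$

Let $Q=\mathbb EQ_B$, which is the output law of $\mathcal A$ on $P^n$. Total variation distance is convex and is at most the Euclidean distance between square roots. Thus $\mathbb E\,\mathrm{TV}(Q_B,Q)\le0.005$ for some $L=O(n^2)$. The empirical law $\widehat Q_B$ of $O(m)$ calls on independent subsamples of $B$ then satisfies $\mathbb E\,\mathrm{TV}(\widehat Q_B,Q)\le0.01$.

Correlated sampling [13] uses one shared random seed to sample from every law on $[m]$, so that the samples from any two laws differ with probability at most twice their total variation distance. Split the data into $t$ blocks, and let each block vote for the sample from its $\widehat Q_B$. Add independent $N(0,2/\nu^2)$ noise to the $m$ vote counts and output a maximizer. One record affects one vote, so the counts have Euclidean sensitivity $\sqrt2$ and the wrapper is $\nu$-GDP.

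Let $y_0$ be the sample from $Q$ under the same seed. By Markov's inequality, at least three quarters of the votes equal $y_0$ with probability at least $0.92$. For a suitable $t=O(u)$, every noise variable has magnitude below $t/4$ with probability at least $0.99$. The wrapper therefore succeeds with probability at least $0.9-0.09>1/2$. ∎

### A.6 Proof of Lemma 4.1

The ciphertext $\xi$ in an honest token is a fresh encryption of $Z(x,r,w)$. Since the reference string is hiding, the law of $\pi$ given $\xi$ does not depend on the witness. The law of the token is therefore determined by the law of its plaintext.

Let $T$ be the token law for a uniform plaintext and $T'$ the token law for the plaintext zero. Then $T'\le mT$. An unmarked valid record produces $T$. A marked one produces $(1-\tau)T+\tau T'$, where $\tau=1/|\Omega|=K/m$.

Let $U$ be uniform on $\{0,1\}^\ell$. If $D$ has $s$ valid records, then for some $\tau_D\in[0,\tau]$,
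$$\mathcal A(D)=g(s)\big[(1-\tau_D)T+\tau_DT'\big]+(1-g(s))U.$$
Set $\mathcal A_0(D)=g(s)T+(1-g(s))U$. Then $(1-\tau)\mathcal A_0(D)\le\mathcal A(D)\le(1+\tau m)\mathcal A_0(D)$, which implies (2).

Neighbouring datasets have values of $s$ that differ by at most one. Between $s\ge1$ and $s+1$, the weight of $T$ changes by a factor of $1+\eta$. The weight of $U$ is at least $1/20$ and changes by at most $\eta$. Between $s=0$ and $s=1$, the bound $g(1)\le\eta2^{-\ell}$ places $\mathcal A_0$ between $(1-\eta)U$ and $(1+\eta)U$. In every case, the likelihood ratios are at most $1+20\eta\le e^{\epsilon_0}$.

Records drawn from $P$ are valid, so the success probability is at least $g(n)=0.95$.

To implement $\mathcal A$ with fair coins in strict polynomial time, make all random choices in advance by bounded rejection sampling. This includes a uniform index in $[s]$ for every $1\le s\le n$, and one uniform integer below a common denominator of the $g(s)$. If any draw fails, output a uniform string. Failure is independent of the data and can be given probability at most $0.01$. Making the same modification to $\mathcal A_0$ preserves its privacy and (2). The success probability remains above $0.9$. ∎

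### A.7 Proof of Theorem 4.2

The size bound gives $N\le m$. Fix an instance and run $\mathcal B$ on $S\sim P^N$. Call the output a *hit* if it lies in $V$ and its ciphertext decrypts to zero. Malformed ciphertexts are not hits. Define three functions of the instance:
$$\alpha=\Pr[\text{output in }V],\qquad q=\Pr[\text{hit}],\qquad j=\Pr[\text{hit, and }S\text{ contains a marked record}].$$
We first show that, for most instances,
$$q\le\frac3m\qquad\text{and}\qquad j\ge\frac\alpha m-\frac3{m^2}. \tag{6}$$

**An empirical test.** Generate an instance and run $\mathcal B$ on $R=m^5$ independent datasets, with independent coins. Let $\hat\alpha,\hat q,\hat j$ be the observed frequencies of the three events. The test passes if
$$\hat q\le\frac2m+\frac2{m^2}\qquad\text{and}\qquad\hat j\ge\frac{\hat\alpha}m-\frac1{m^2}.$$
This experiment, and each variant below, has circuit size $m^6\,\mathrm{poly}(\lambda)\le m^8$. We modify it in three steps.

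1. Replace the hiding reference string by a binding one. A distinguisher for the two kinds of string can generate everything else itself. The passing probability changes by at most $m^{-8}$.

2. For every accepted token, extract a witness with components $x,r,w$, and compute $Z(x,r,w)$ instead of decrypting. Extraction always succeeds, and $\mathrm{Eval}$ is correct for every vector of units. The outcome is therefore unchanged. The experiment no longer uses the decryption key.

3. Replace the published encryption of $\theta$ by an encryption of zeros. Continue to use $a$ and $b$ to compute $Z$ and to decide which records are marked. By the security of the encryption, the passing probability changes by at most $m^{-8}$.

In the final experiment, the datasets, outputs and extracted witnesses are jointly independent of $(a,b)$.

**Analysis of the final experiment.** In a given run, the extracted identifier occurs in that run's dataset, except with probability $m^{-8}$. Otherwise the witness would contain a forgery, and a forger can simulate that one run with $N$ signing queries. A union bound over the runs costs $m^{-3}$.

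There are at most $m^6$ sampled identifiers, each uniform in a set of size $m^{13}$. They are all distinct except with probability at most $1/m$. Outside these two exceptional events, the identifiers extracted in different runs are distinct.

Condition on such an outcome of everything except $(a,b)$. Let $f_a$ be the fraction of the $R$ runs that are accepted and satisfy $a(x)=r$. Define $f_b$ in the same way using $b(x)=w$.

The values of a uniform affine map at distinct points are uniform and pairwise independent. Thus $f_a$ and $f_b$ each have mean $\hat\alpha/m$ and variance at most $1/(mR)=m^{-6}$. By Chebyshev's inequality, both lie within $m^{-2}$ of their mean, except with probability $2m^{-2}$.

By (3), a hit requires $a(x)=r$ or $b(x)=w$, so $\hat q\le f_a+f_b$. Conversely, an accepted run with $b(x)=w$ is a hit. Its dataset contains a record with identifier $x$, and that record is marked because $w\in\Omega$. Hence $\hat j\ge f_b$, and the test passes.

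It follows that the original test fails with probability at most
$$2m^{-8}+m^{-3}+m^{-1}+2m^{-2}.$$

**From the test to the instance.** Return to the original experiment. Given the instance, the runs are independent. By Chebyshev's inequality, each of $\hat\alpha,\hat q,\hat j$ is within $m^{-2}$ of its expectation, except with probability $m^4/(4R)=1/(4m)$. If all three estimates are this accurate and the test passes, then (6) holds.

The map $b$ is constant with probability $m^{-13}$. Adding the failure probabilities, we find that for large $m$, with probability at least $1-2/m$, the instance satisfies (6) and $b$ is not constant.

**Applying privacy.** Fix such an instance, and suppose that $\mathcal B$ is $(\nu^2/2)$-zCDP on it. Since $b$ is not constant, a record from $P$ is marked with probability exactly $|\Omega|/m=1/K$.

Draw $S\sim P^N$ and a uniform index $i$. Form $S^+$ by replacing record $i$ with a draw from $P$ conditioned on being marked. Then
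$$\Pr[\mathcal B(S^+)\text{ is a hit}]=K\Pr[\mathcal B(S)\text{ is a hit and record }i\text{ of }S\text{ is marked}]\ge\frac{Kj}N.$$
The datasets $S$ and $S^+$ are neighbours, and the hits form a fixed set of outputs. Since $q\le3/m$, Lemma 2.2 gives $Kj/N\le3e^{\nu u}/m$. Combining this with (6) and $K\le m$,
$$\alpha\le\frac{3Ne^{\nu u}}K+\frac3m\le\frac{6Ne^{\nu u}}K.\qquad∎$$

### A.8 Proofs of Theorem 4.1 and Corollary 5.1

For Theorem 4.1, choose a power of two $K$ with $c_0e^{\mu u}/4\le K\le c_0e^{\mu u}$. Such a $K$ can be computed in polynomial time because $\mu$ is rational. For large $\lambda$, we have $1\le K\le\epsilon_0m$.

By Lemmas 4.1 and 2.1(b), the algorithm $\mathcal A$ is $\mu$-GDP and $(\mu u)$-DP, and it succeeds with probability at least $0.9$. This proves (a). Theorem 4.2 gives (b), and Lemma 2.3 with $\epsilon_1=\mu u$ gives (c).

For Corollary 5.1, take $K=2^{\lfloor\lambda/2\rfloor}$, so that $\tau\le2^{-\lambda/2}$. By (4),
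$$\delta_\mu\big(\mu\sqrt\lambda/2\big)\ge e^{-\lambda/8-O(\sqrt\lambda)}\ge\tau$$
for large $\lambda$. Lemmas 4.1 and 2.1(a) give part (a). For fixed $\nu$, the bound of Theorem 4.2 is $N2^{-\lambda/2+O(\sqrt\lambda)}$. This is at most $N2^{-\lambda/3}$ for large $\lambda$, which gives part (b). ∎
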